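# The Permanent and Fractional Belief Propagation: A Proof by Removing Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chertkov and Yedidia showed that the Fractional Belief Propagation (FBP) estimate of the permanent of a non-negative matrix is continuous and monotone in its parameter $\gamma$, and is exact at some $\gamma_*\in[-1,0]$. The hard part is the Belief Propagation (BP) lower bound at $\gamma=-1$, which is equivalent to an inequality of Schrijver. We give a short, self-contained proof of the whole theorem, including this bound. We remove the rows of the matrix one at a time, and compensate for each by raising monomer weights on the columns. The argument rests on the expansion of a matching sum at a vertex and on the arithmetic–geometric mean inequality. It also shows that $\gamma_*$ can be chosen at least $-1+1/n$ for an $n\times n$ matrix, which is sharp for every $n\ge2$.

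**Keywords:** Permanent, Belief Propagation, Fractional Free Energy, Monomer–Dimer Model, Schrijver's Inequality

## 1. Introduction

Permanents arise in inference whenever one must sum over all pairings of two sets, for example the particles seen in two images of a flow (Chertkov et al., 2010). Exact evaluation is #P-hard (Valiant, 1979), so tractable estimates with guarantees are valuable. Chertkov and Yedidia (2013) placed the BP estimate in a one-parameter family and proved that, for every matrix, some member of the family is exact. Their proof depends on the theorem of Gurvits (2011) that BP never overestimates the permanent. Three lines of work have led to that bound.

The first is combinatorial. Schrijver (1998) proved, by an intricate induction, that every doubly stochastic $\beta$ satisfies

$$
\operatorname{perm}\big(\beta_{ij}(1-\beta_{ij})\big)\ \ge\ \prod_{i,j}(1-\beta_{ij}). \tag{1}
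$$

Both Gurvits (2011) and Chertkov and Yedidia (2013) quote Eq. (1) and combine it with the optimality conditions of the Bethe free energy. Optima on the boundary need separate treatment.

The second uses graph covers (Vontobel, 2013; Smarandache and Haenggi, 2015). Csikvári (2017), for regular graphs, and Lelarge (2017), for arbitrary weights, compare a graph with a sequence of 2-lifts and then analyze the limiting infinite tree.

The third uses real stable polynomials, following Gurvits (2008). It includes the simplest earlier proof known to us, that of Anari and Oveis Gharan (2017), which Straszak and Vishnoi (2017) extended to other graphical models. That proof gives each matrix entry two variables and merges the $n^2$ pairs one by one. It needs a theorem that merging preserves stability, a correlation inequality derived from stability, and an estimate for the infimum of a function of two variables.

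Recent refinements of the BP approximation build on these results (Anari, 2026; Dong and Jain, 2026a). For general graphs, OpenAI (2026) proves a related entropy bound with a weaker coefficient, by comparing a covariance trace at an extremal point with the dimension of a face of the matching polytope. It quotes the bipartite bound from Schrijver and Gurvits.

This paper proves the BP bound by $n$ applications of one explicit inequality, Proposition 5. The proof uses no stable polynomials, covers, optimality conditions or derivatives. It does not use Eq. (1), which becomes a corollary.

Several ingredients are borrowed. The vertex recursion and the correlation inequality in Proposition 4 go back to Heilmann and Lieb (1972), and Dong and Jain (2026b) also apply this inequality to permanents. Eliminating one line of the matrix at a time is the strategy of Gurvits (2008). The proof closest to ours is that of Anari and Oveis Gharan, who also apply the mean inequality once per row and once per column. Our contribution is the row-removal step, which replaces their theorem on stable polynomials.

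Section 2 states the theorem, and Section 3 introduces monomer weights. Section 4 proves the theorem and then sharpens it. Section 5 shows that the sharper bound is attained, and Section 6 concludes. Appendix A covers the exact identity that accompanies the theorem in Chertkov and Yedidia (2013).

## 2. Technical Introduction

Let $p$ be a non-negative $n\times n$ matrix. Its rows $\mathcal V_1$ and columns $\mathcal V_2$ are the two sides of a complete bipartite graph with vertex set $\mathcal V$, in which the edge $(i,j)$ has weight $p_{ij}$. For a matching $M$, put $p^M=\prod_{(i,j)\in M}p_{ij}$. Then $\operatorname{perm}(p)$ is the sum of $p^M$ over all perfect matchings.

A factor with exponent zero is always read as $1$. We use the weighted arithmetic–geometric mean (AM–GM) inequality in the form

$$
\sum_k a_k\ \ge\ \prod_k\Big(\frac{a_k}{b_k}\Big)^{b_k}
\qquad\text{for } a_k\ge0,\ b_k>0,\ \sum_k b_k=1 .
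$$

**Definition 1 (Fractional estimate).** Let $\mathcal B_p$ be the set of doubly stochastic matrices that vanish wherever $p$ does. For $\gamma\in[-1,1]$, put

$$
Z_f^{(\gamma)}(\beta|p)=\prod_{i,j}\Big(\frac{p_{ij}}{\beta_{ij}}\Big)^{\beta_{ij}}(1-\beta_{ij})^{-\gamma(1-\beta_{ij})},
\qquad
Z_{o\text{-}f}^{(\gamma)}(p)=\max_{\beta\in\mathcal B_p}Z_f^{(\gamma)}(\beta|p).
$$

The fractional free energy is $-\log Z_f^{(\gamma)}$, and BP is the case $\gamma=-1$. If $\operatorname{perm}(p)>0$, then $\mathcal B_p$ is non-empty and compact. The function $Z_f^{(\gamma)}$ is positive and continuous on it, so the maximum exists.

**Theorem 2 (Special $\gamma_*$; Chertkov and Yedidia, 2013).** *Let $p$ be non-negative with $\operatorname{perm}(p)>0$. Then $Z_{o\text{-}f}^{(\gamma)}(p)$ is continuous and non-decreasing in $\gamma\in[-1,1]$, and*

$$
Z_{o\text{-}f}^{(-1)}(p)\ \le\ \operatorname{perm}(p)\ \le\ Z_{o\text{-}f}^{(0)}(p). \tag{2}
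$$

*Hence $\operatorname{perm}(p)=Z_{o\text{-}f}^{(\gamma_*)}(p)$ for some $\gamma_*\in[-1,0]$. The estimate is a lower bound for $\gamma\le\gamma_*$ and an upper bound for $\gamma\ge\gamma_*$.*

Positivity of the permanent is a standing assumption of their paper, and it loses nothing. If $\operatorname{perm}(p)=0$, Theorem 6 below shows that $\mathcal B_p$ is empty, and every estimate is then taken to be zero.

## 3. Monomer Weights and Exact Relations

Once a row is removed, some column must stay unmatched. We therefore give weights to unmatched vertices, which are called monomers.

**Definition 3 (Monomer–dimer partition function).** For $U\subseteq\mathcal V$ and positive weights $z=(z_v)_{v\in\mathcal V}$, put

$$
Z_U(z)=\sum_{M\text{ a matching within }U}\ p^M\prod_{v\in U\text{ not covered by }M}z_v .
$$

The empty matching makes $Z_U(z)$ positive. Two cases are immediate:

$$
\lim_{z\to0}Z_{\mathcal V}(z)=\operatorname{perm}(p),\qquad Z_{\mathcal V_2}(z)=\prod_{j\in\mathcal V_2}z_j . \tag{3}
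$$

A vertex $v\in U$ is either unmatched or matched to a vertex $u\in U$ on the opposite side. Writing $p_{uv}$ for the weight of that edge, we get

$$
Z_U=z_vZ_{U-v}+\sum_u p_{uv}Z_{U-v-u}.
$$

Put $r_v^U=Z_{U-v}/Z_U$. The expansion shows that **adding $x$ to $z_v$ multiplies $Z_U$ by $1+x\,r_v^U$**. Dividing the expansion by $Z_{U-v}$ gives

$$
\frac1{r_v^U}=z_v+\sum_u p_{uv}\,r_u^{U-v}. \tag{4}
$$

**Proposition 4 (Monotonicity of the ratios).** *The ratio $r_v^U$ is non-increasing in each monomer weight on the side of $v$, and non-decreasing in each monomer weight on the opposite side.*

**Proof.** Use induction on $|U|$; the sum in Eq. (4) is empty when $|U|=1$. Each $u$ in the sum lies opposite to $v$. By the induction hypothesis, the right side of Eq. (4) is therefore non-decreasing in the weights on the side of $v$, and non-increasing in the others. Taking reciprocals reverses both directions. ∎

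## 4. Permanent Inequalities and the Special Value of $\gamma$

We first prove the BP lower bound, and then the remaining parts of Theorem 2. The refinement in the last subsection is not needed for the theorem.

### 4.1 The BP Lower Bound

**Proposition 5 (Removing a row).** *Let $U$ contain the row $i$ and all the columns, and let $z$ be positive. Let $b_1,\dots,b_n\in(0,1)$ sum to $1$. Then there are $x_1,\dots,x_n>0$ such that*

$$
Z_U(z)\ \ge\ Z_{U-i}(z+x)\prod_j\Big(\frac{p_{ij}}{x_j}\Big)^{b_j}(1-b_j)^{1-b_j},
$$

*where $z+x$ is obtained by adding $x_j$ to the weight of each column $j$.*

**Proof.** Put

$$
r_j=r_j^{U-i}(z),\qquad x_j=\frac{b_j}{(1-b_j)\,r_j}.
$$

Add the $x_j$ to the column weights one at a time. By Proposition 4, the ratio of column $j$ is at most $r_j$ when its turn comes. That step thus multiplies $Z_{U-i}$ by at most $1+x_jr_j=1/(1-b_j)$. Hence

$$
\frac{Z_{U-i}(z)}{Z_{U-i}(z+x)}\ \ge\ \prod_j(1-b_j). \tag{5}
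$$

By Eq. (4) at the vertex $i$, followed by AM–GM,

$$
\frac{Z_U(z)}{Z_{U-i}(z)}\ \ge\ \sum_jp_{ij}r_j\ \ge\ \prod_j\Big(\frac{p_{ij}r_j}{b_j}\Big)^{b_j}
=\prod_j\Big(\frac{p_{ij}}{(1-b_j)x_j}\Big)^{b_j}. \tag{6}
$$

Multiply Eqs. (5) and (6). ∎

**Theorem 6 (BP lower bound; Schrijver, 1998; Gurvits, 2011).** *For every non-negative $p$ and every doubly stochastic $\beta$,*

$$
\operatorname{perm}(p)\ \ge\ \prod_{i,j}\Big(\frac{p_{ij}}{\beta_{ij}}\Big)^{\beta_{ij}}(1-\beta_{ij})^{1-\beta_{ij}}. \tag{7}
$$

**Proof.** The case $n=1$ is an equality, so let $n\ge2$. For fixed $\beta$, both sides are continuous in $p$, so we may assume that $p$ is positive. The right side is then continuous in $\beta$. Mixing $\beta$ with the uniform matrix, we may also assume that all $\beta_{ij}\in(0,1)$.

Start from $U=\mathcal V$ and any positive $z$. Remove the rows in turn by Proposition 5, each time at the current weights. For row $i$ take $b_j=\beta_{ij}$, and call the resulting increments $x_{ij}$. At the end only the columns remain, so Eq. (3) gives

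$$
Z_{\mathcal V}(z)\ \ge\ \prod_j\Big(z_j+\sum_ix_{ij}\Big)\ \prod_{i,j}\Big(\frac{p_{ij}}{x_{ij}}\Big)^{\beta_{ij}}(1-\beta_{ij})^{1-\beta_{ij}} .
$$

Each column of $\beta$ sums to $1$, so AM–GM gives

$$
\sum_ix_{ij}\ \ge\ \prod_i\Big(\frac{x_{ij}}{\beta_{ij}}\Big)^{\beta_{ij}}. \tag{8}
$$

Drop the $z_j$ on the right and substitute Eq. (8). The $x_{ij}$ cancel, leaving the right side of Eq. (7). Now let $z\to0$. ∎

Taking $p_{ij}=\beta_{ij}(1-\beta_{ij})$ in Eq. (7) gives Schrijver's inequality (1).

### 4.2 The Upper Bound and $\gamma_*$

The other half of Eq. (2) is the standard subadditivity of entropy (see, e.g., Anari and Rezaei, 2019). We write it as one more use of AM–GM.

**Proposition 7 (Upper bound at $\gamma=0$).** *If $\operatorname{perm}(p)>0$, then $\operatorname{perm}(p)\le Z_{o\text{-}f}^{(0)}(p)$.*

**Proof.** Let $M$ range over the perfect matchings with $p^M>0$, and give $M$ the probability $\varrho(M)=p^M/\operatorname{perm}(p)$. Let $\beta_{ij}$ be the probability that $(i,j)\in M$. Then $\beta\in\mathcal B_p$, and

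$$
1=\prod_i\sum_j\beta_{ij}\ \ge\ \sum_M\beta^M\ \ge\ \prod_M\Big(\frac{\beta^M}{\varrho(M)}\Big)^{\varrho(M)}
=\operatorname{perm}(p)\prod_{i,j}\Big(\frac{\beta_{ij}}{p_{ij}}\Big)^{\beta_{ij}}
=\frac{\operatorname{perm}(p)}{Z_f^{(0)}(\beta|p)} .
$$

This proves the claim. ∎

**Proof of Theorem 2.** Theorem 6 and Proposition 7 give Eq. (2).

For fixed $\beta\in\mathcal B_p$, the function $\log Z_f^{(\gamma)}(\beta|p)$ is affine in $\gamma$, with slope $-\sum_{i,j}(1-\beta_{ij})\log(1-\beta_{ij})$. This slope lies in $[0,n]$, because $0\le-(1-t)\log(1-t)\le t$ on $[0,1]$. Maximizing over $\beta$ gives, for $\gamma\le\gamma'$,

$$
Z_{o\text{-}f}^{(\gamma)}(p)\ \le\ Z_{o\text{-}f}^{(\gamma')}(p)\ \le\ e^{n(\gamma'-\gamma)}\,Z_{o\text{-}f}^{(\gamma)}(p).
$$

This proves monotonicity and continuity. The intermediate value theorem and Eq. (2) supply $\gamma_*$, and monotonicity gives the bounds on either side of it. ∎

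### 4.3 A Sharper Lower Bound

The first row can be removed without paying the factor in Eq. (5).

**Proposition 8 (One row is free).** *For every non-negative $p$, every doubly stochastic $\beta$ and every row $k$,*

$$
\operatorname{perm}(p)\ \ge\ \prod_{i,j}\Big(\frac{p_{ij}}{\beta_{ij}}\Big)^{\beta_{ij}}\ \prod_{i\ne k}\prod_j(1-\beta_{ij})^{1-\beta_{ij}}. \tag{9}
$$

**Proof.** As in Theorem 6, assume that $n\ge2$, that $p$ is positive, and that all $\beta_{ij}\in(0,1)$. Let $m_j>0$ be the permanent of $p$ with row $k$ and column $j$ deleted. Let $z$ give weight $\varepsilon>0$ to every row, and weight $x_{kj}=\beta_{kj}/m_j$ to column $j$.

Remove the rows of $\mathcal V-k$ by Proposition 5. Column $j$ ends with weight $\sum_i x_{ij}$, where the sum includes $i=k$. Applying Eq. (8) gives

$$
Z_{\mathcal V-k}(z)\ \ge\ \prod_jm_j^{-\beta_{kj}}\ \prod_{i\ne k}\prod_j\Big(\frac{p_{ij}}{\beta_{ij}}\Big)^{\beta_{ij}}(1-\beta_{ij})^{1-\beta_{ij}}. \tag{10}
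$$

As $\varepsilon\to0$, only the matchings that cover all $n-1$ rows survive on the left, which therefore tends to $\sum_jx_{kj}m_j=1$. Multiply the limit of Eq. (10) by

$$
\operatorname{perm}(p)=\sum_jp_{kj}m_j\ \ge\ \prod_j\Big(\frac{p_{kj}m_j}{\beta_{kj}}\Big)^{\beta_{kj}}
$$

to obtain Eq. (9). ∎

**Corollary 9 (Range of $\gamma_*$).** *In Theorem 2 one can choose $\gamma_*\in[-1+1/n,\,0]$.*

**Proof.** The geometric mean of Eq. (9) over $k$ reads $\operatorname{perm}(p)\ge Z_f^{(-1+1/n)}(\beta|p)$. Maximize over $\beta$, and apply the intermediate value theorem on $[-1+1/n,0]$. ∎

Anari and Rezaei (2019, Theorem 6) proved that $\operatorname{perm}(p)\le Z_{o\text{-}f}^{(-1/2)}(p)$, as Chertkov and Yedidia had conjectured. Their result is not used above. Combined with it, our lower bound allows $\gamma_*\in[-1+1/n,-1/2]$ for $n\ge2$.

## 5. A Deterministic Example

Let $n\ge2$ and $p=I+C$, where $C$ is the permutation matrix of an $n$-cycle. The support of $p$ is a cycle of length $2n$, so $\operatorname{perm}(p)=2$. The set $\mathcal B_p$ consists of the matrices $\beta=tI+(1-t)C$ with $t\in[0,1]$, and

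$$
\log Z_f^{(\gamma)}(\beta|p)=n(1+\gamma)\big(-t\log t-(1-t)\log(1-t)\big).
$$

Hence $Z_{o\text{-}f}^{(\gamma)}(p)=2^{n(1+\gamma)}$, and the only special value is $\gamma_*=-1+1/n$. The lower endpoint in Corollary 9 is therefore best possible for every $n\ge2$.

## 6. Conclusions and Path Forward

The main points are these:

- A row can be exchanged for explicit increments of the column weights, at the cost of its share of the BP correction.
- After all rows are exchanged, the increments cancel. This proves the BP lower bound, Schrijver's inequality and, with a short upper bound, the existence of $\gamma_*$.
- The first row incurs no correction, which gives the sharp endpoint $-1+1/n$.

Two questions seem worth pursuing:

- Eq. (5) uses only the sign of the correlations between monomers. Can their size be used to locate $\gamma_*$ for the random ensembles that Chertkov and Yedidia studied numerically?
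- Is there a comparable exchange of vertices for monomer weights on non-bipartite graphs, where the alternation behind Proposition 4 is lost?

## Appendix A. The Exact Fractional Relation

Chertkov and Yedidia (2013) also prove the following identity, extending the BP case of Watanabe and Chertkov (2010). Our proof of Theorem 2 does not need it. For completeness we give their argument in multiplicative form.

**Proposition 10 (Fractional representation).** *Let $\gamma\in[-1,1]$, and let $\beta\in\mathcal B_p$ satisfy $0<\beta_{ij}<1$ whenever $p_{ij}>0$. Put $q_{ij}=\beta_{ij}(1-\beta_{ij})^{-\gamma}$. If there are positive $w_i,w^j$ with $p_{ij}=w_iw^jq_{ij}$ for all $i,j$, then*

$$
\operatorname{perm}(p)=Z_f^{(\gamma)}(\beta|p)\,\operatorname{perm}(q)\prod_{i,j}(1-\beta_{ij})^{\gamma}.
$$

**Proof.** Put $W=\prod_iw_i\prod_jw^j$. Scaling the rows and columns gives $\operatorname{perm}(p)=W\operatorname{perm}(q)$. Substituting $p_{ij}=w_iw^jq_{ij}$ into Definition 1 and using double stochasticity gives $Z_f^{(\gamma)}(\beta|p)=W\prod_{i,j}(1-\beta_{ij})^{-\gamma}$. Eliminate $W$. ∎
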